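# The Number of Variables of a $k$-Continuous Function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Sigma=\{0,\dots,q-1\}$, where $q\ge2$. A *$k$-cylinder* is a subset of $\Sigma^m$ obtained by prescribing $k$ coordinates. A function $f$ with domain $X\subseteq\Sigma^m$ and arbitrary range is *regular $k$-continuous* if each set $f^{-1}\{c\}$ is a union of $k$-cylinders. For $X=\Sigma^m$ this means that $f$ has certificate complexity at most $k$. The function *depends* on a variable if it distinguishes two points of $X$ differing in that variable alone.

Let $\psi(k,q)$ be the largest number of variables on which such a function can depend. Let $\varphi(k,q)$ be the maximum for two-valued functions, and $\varphi_0(k,q)$ the maximum for two-valued functions with $X=\Sigma^m$. We omit $q$ when $q=2$, and put

$$M=\binom{2k-2}{k-1},\qquad M^*=4\binom{2k-4}{k-2}=\frac{2k-2}{2k-3}\,M.$$

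Ehrenfeucht and Mycielski [2, Theorem 15, Notes 3 and 6] proved

$$M^*+2k-4\le\varphi_0(k)\le\varphi(k)\le(2k-1)M.\tag{1}$$

Tuza's work on set-pair systems [7] reduces the upper bound to $(2+o(1))M$. A recent theorem of Iarovikova, Kupavskii, Liu, Lobatskii and Shubin [4, Theorem 2] reduces it to $(1+o(1))M$. For arbitrary ranges this gives $\psi(k)\le(2+o(1))M$, because a random partition of the range into two parts shows that

$$\psi(k,q)\le2\varphi(k,q).\tag{2}$$

We remove both the factor 2 and the error term.

**Theorem 1.** *For all sufficiently large $k$,*

$$\varphi_0(k)=\varphi(k)=\psi(k)=4\binom{2k-4}{k-2}+2k-4.$$

In fact a third value costs exponentially many variables. Let $\psi_3(k)$ be the maximum for $q=2$ and functions taking at least three values. The sign $\asymp$ denotes equality up to positive absolute constant factors.

**Theorem 2.** *For all sufficiently large $k$,*

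$$\psi(k)-\psi_3(k)\asymp Y,\qquad\text{where } Y=(27/4)^{k/2}/\sqrt k.$$

We also find the order of magnitude over every alphabet.

**Theorem 3.** *Let $\rho=1+\sqrt{q-1}$. Uniformly for all $k\ge2$ and $q\ge2$,*

$$\varphi_0(k,q)\asymp\psi(k,q)\asymp\frac{\rho^{2k-2}}{\sqrt{1+k/\rho}}.$$

Section 2 contains two quoted inequalities and a reduction. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. The threshold for $k$ in Theorems 1 and 2 is not computed.

## 2. General Lemmas

A *set-pair system* is a family of pairs of finite sets $(A_i,B_i)$ with $A_i\cap B_l=\varnothing$ iff $i=l$. Bollobás [1] proved that every such system satisfies

$$\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1.\tag{3}$$

Let $\mathbf X$ be a nonempty family of $a$-subsets of an $n$-set, where $n/3\le a\le2n/3$. Let $\partial\mathbf X$ be the set of pairs $(A,A')$ of $a$-subsets with $A\in\mathbf X$, $A'\notin\mathbf X$ and $|A\setminus A'|=1$. The logarithmic Sobolev inequality of Lee and Yau [6] (see [3, Theorem 1 and inequality (1)]) gives an absolute $c_0>0$ such that

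$$|\partial\mathbf X|\ge c_0\,n\,|\mathbf X|\log\left(\binom na\Big/|\mathbf X|\right).\tag{4}$$

A *literal* is a condition $x_v=a$. A *term* $A$ is a set of literals on distinct variables, and $[A]$ is its cylinder. Two terms *clash* at $v$ if they prescribe different values there. They are *compatible* if they clash nowhere.

Let $f$ be nonconstant and regular $k$-continuous. A term with $k$ literals has *color* $c$ if its cylinder lies in $f^{-1}\{c\}$. Two such terms of different colors clash. When literals are deleted from a colored term, the result keeps the color as a label.

The next lemma adapts the minimal-subfamily argument of Tuza [7].

**Lemma 4.** *There are pairs of terms $(A_i,B_i)$, $i\in I$, and distinct variables $u_i$, called roots, with the following properties.*

(a) *$A_i$ is a colored term with $k$ literals. It clashes, at $u_i$ only, with a $k$-literal term $B_i^+$ of another color. The term $B_i$ is $B_i^+$ without its literal on $u_i$. The set of these two colors is called the type of $i$.*

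(b) *If $i\ne l$ have the same type, then $A_i,A_l$ have the same color and $A_i$ clashes with $B_l$.*

(c) *Every variable on which $f$ depends occurs in some pair. Every pair has a variable occurring in no other pair.*

*Proof.* Order the colors. For each variable $u$ on which $f$ depends, choose colored terms $P_u,Q_u$ clashing only at $u$, with $P_u$ of the smaller color. Let $Q_u^-$ be $Q_u$ without its literal on $u$.

Consider the variables $u$ giving one fixed pair of colors. Take a minimal subfamily of their terms $P_u$ such that each of their terms $Q_u^-$ is compatible with some member. A member compatible with $Q_u^-$ clashes with $Q_u$ at $u$ only, so $u$ occurs in it. By minimality, each member $A$ is the only member compatible with some $Q_u^-$. Choose one such $u$ and form the pair $(A,Q_u^-)$ with root $u$.

Do this for all pairs of colors. Then retain a minimal family of the resulting pairs in which all the variables $u$ occur. Q.E.D.

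## 3. Functions over $\{0,1\}^m$

In this section $q=2$, $k$ is sufficiently large, and all asymptotic estimates are uniform in $f$. Theorems 1 and 2 follow from (1), Proposition 5 and Theorem 12. By Stirling's formula, $\binom na\asymp Y$ whenever $n=3k/2+O(1)$ and $a=k+O(1)$.

**Proposition 5.** $\psi_3(k)\ge M^*-O(Y)$.

*Proof.* We modify the example of [2, Theorem 17A]. Take a set $K$ of $2k-4$ variables, with disjoint subsets $K_0,K_1$ of sizes $\lfloor k/2\rfloor,\lceil k/2\rceil$. Consider the $(k-2)$-subsets $D$ of $K$ that meet $K_0$ and do not include $K_1$. There are $M^*/4-O(Y)$ of them. Give each four new variables, divided into two groups of two.

Put $f=1$ if, for some $D$, all variables of $D$ and of one of its groups are 1. Put $f=0$ if, for some $D$, all variables of $K\setminus D$ and one variable from each of its groups are 0. Put $f=2$ if all variables of $K_0$ are 0 and all those of $K_1$ are 1. These conditions describe $k$-cylinders, and cylinders with different values are disjoint. The function on their union depends on all the new variables. Q.E.D.

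We turn to the upper bounds. Put $L=\lceil\log^2k\rceil$. Let $\mu$ be the uniform probability measure on $\{0,1\}^m$. A bar denotes negation of a literal, or of each literal in a set.

Choose $y\in[-1,1]^m$ uniformly. Give the literal $x_v=1$ the *score* $y_v$, and its negation the score $-y_v$. Let $s(A)$ be the least score in $A$, with $s(\varnothing)=1$, and define the event

$$E(A,B)=\{s(A)+s(B)>0\}.$$

A *couple* consists of two compatible terms labeled with different colors. Two couples are *separated* if each term of one clashes with each differently colored term of the other.

**Lemma 6.** (i) *Separated couples have disjoint events.*

(ii) *A couple $A,B$ has $\Pr E(A,B)\ge2^{-|A\cup B|}$. If $A\cap B=\varnothing$, the probability is $\binom{|A|+|B|}{|A|}^{-1}$.*

(iii) *If a couple has $|A|,|B|\le k$ and $|A\cup B|>2k-L$, then*

$$\Pr E(A,B)\ge(1-o(1))\sqrt{\pi k}\;2^{-|A\cup B|}.$$

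*Given this event, any specified literal of $A\cup B$ has negative score with probability $O(k^{-1/2})$.*

*Proof.* (i) The couples can be written $A,B$ and $A',B'$ so that $A,B'$ have different colors and so do $A',B$. Then $s(A)+s(B')\le0$ and $s(A')+s(B)\le0$. Add these inequalities.

(ii) The event holds when all scores in $A\cup B$ are positive. If $A\cap B=\varnothing$, it says that $|A|$ specified numbers, among $|A|+|B|$ independent uniform ones, are the largest.

(iii) Put $a=|A\setminus B|$, $b=|B\setminus A|$ and $g=|A\cap B|$. Then $k-L<a,b\le k$ and $g<L$. Let $E'=E(A\setminus B,B\setminus A)$. Given $E'$, the number $\tau=s(A\setminus B)$ is distributed as the $(b+1)$st smallest of $a+b$ uniform numbers. So $|\tau|$ has mean $O(k^{-1/2})$.

The event $E(A,B)$ implies $E'$ and positivity of the $g$ common scores. Conversely, it holds if $E'$ holds and those scores exceed $|\tau|$. Hence

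$$\Pr E(A,B)=(1-O(Lk^{-1/2}))\,2^{-g}\binom{a+b}a^{-1},$$

and Stirling's formula gives the inequality.

Given $E'$, the number of negative scores in $A\setminus B$ is distributed as $\max(0,Z-b)$, where $Z$ is binomial with parameters $a+b$ and $1/2$. Its mean is $O(\sqrt k)$. The last assertion follows for $A\setminus B$ by symmetry among its literals, since the common scores are independent of the others. The same argument applies to $B\setminus A$. Q.E.D.

Now fix $f$ and the pairs of Lemma 4. The *degree* $d(v)$ is the number of pairs in which $v$ occurs. A variable of positive degree is *light* if $d(v)\le L^3$, *medium* if $L^3<d(v)\le k^4$, and *heavy* otherwise. We use the same words for its literals. Distinct pairs are *neighbors* if they share a light variable.

Delete the light literals from $A_i,B_i$ to obtain the couple $A_i^\circ,B_i^\circ$, and put

$$H_i=A_i^\circ\cup B_i^\circ,\qquad E_i=E(A_i^\circ,B_i^\circ),\qquad \omega_i=\sum_{v\text{ light in pair }i}\frac1{d(v)}.$$

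Thus $\omega_i\ge1$, and $\sum_i\omega_i$ is the number of light variables. We shall use the following fact.

(5) *Let $i\ne l$. If $f$ is two-valued, or if neither pair contains the root of the other, then $A_i,B_i$ and $A_l,B_l$ are separated.*

In the first case this is Lemma 4(b). In the second, differently colored terms clash before the root literals are deleted, and they cannot clash at a root.

We set aside three sets of pairs. If $f$ is two-valued, the first and third are defined to be empty.

* $I_0$ consists of the pairs with a heavy root.
* $I_1$ consists of those $i\notin I_0$ for which some $l\notin I_0$, equal to $i$ or a neighbor of $i$, has the following property. The heavy parts of two of $A_i,B_i,A_l,B_l$ form a couple whose union has at most $2k-L$ literals.
* $I_2$ consists of the pairs outside $I_0\cup I_1$ with a medium root.

The other pairs are *good*. A pair outside $I_0\cup I_1$ has more than $2k-L$ heavy variables, and so fewer than $L$ others. A good pair therefore has fewer than $L^4$ neighbors. By (5), the couples $A_i^\circ,B_i^\circ$ of two good pairs that are not neighbors are separated.

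A *block* is a connected component of the neighbor graph that consists of good pairs with $A_i^\circ\cap B_i^\circ=\varnothing$ and has one of two forms. A *single* block is one pair with $|H_i|\in\{2k-3,2k-2\}$. A *double* block is two pairs with $H_i=H_l$, $|H_i|=2k-4$, and at most four light variables altogether. Good pairs outside the blocks are *ordinary*.

Let $T$ contain one representative of each block. For $i\in T$, both $|A_i^\circ|$ and $|B_i^\circ|$ lie between $k-4$ and $k$, so $\Pr E_i\asymp1/M$. Lemma 6(ii) also gives:

(6) *The block of $i$ has at most $M\Pr E_i$ light variables if it is single, and at most $M^*\Pr E_i$ if it is double.*

The events $E_i$, $i\in T$, are disjoint. Put

$$\delta=1-\sum_{i\in T}\Pr E_i,\qquad\beta=\delta M.$$

We shall measure the errors against $\beta$, which is what permits an exact result.

**Lemma 7.** $|I_1|\le\beta/k^2$.

*Proof.* For $i\in I_1$, choose $l$ and a couple as in the definition. Let $V_i$ be the set of nonheavy variables of $i$ and $l$. It meets at most $4k\cdot k^4(1+2kL^3)\le k^7$ of the sets $V_j$. We may therefore select at least $|I_1|/k^7$ indices with disjoint sets $V_i$. By (5), their chosen couples are separated.

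Each chosen couple is also separated from the couple of every representative containing no variable of $V_i$. This excludes at most $4k^5$ representatives. Its event has probability at least $2^{L-2k}$, while the excluded events have total probability $O(k^5/M)=o(2^{L-2k})$. Hence $\delta\ge|I_1|k^{-7}2^{L-2k-1}$, which suffices. Q.E.D.

The next two lemmas show that ordinary pairs supply fewer variables per unit of probability than blocks are allowed in (6).

**Lemma 8.** *If $J$ is the set of ordinary pairs of one type, then*

$$4^{k-1}\mu\Big(\bigcup_{i\in J}[H_i]\Big)\ge\frac{48}{47}\sum_{i\in J}\omega_i.$$

*Proof.* Form a new cube whose coordinates are the nonlight variables and the light literals. Thus each light variable gives two independent coordinates. Let $\nu$ be $4^{k-1}$ times its uniform probability measure.

Define a cylinder $Z_i$ by imposing $H_i$ and the following conditions on light literals $p$ with $d(p)\ge2$: coordinate $p$ is 1 if $p\in A_i$, and is 0 if $\bar p\in B_i$. Let $S_i$ be the set of light coordinates so fixed. Let $e_i\ge1$ be the number of literals of degree 1 in $A_i$ plus the number in $B_i$. Put $\nu_i=\nu(Z_i)$ and $\lambda_i=\sum_{p\in S_i}1/d(p)$.

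Then $\omega_i\le e_i+\lambda_i$. Also $\nu_i$ is a power of 2 with $\nu_i\ge2^{e_i-1}$. Equality forces $A_i^\circ\cap B_i^\circ=\varnothing$ and $|H_i|+|S_i|+e_i=2k-1$. By Lemma 4(b), any two cylinders $Z_i,Z_l$ disagree at a nonlight coordinate or at two light coordinates.

For $p\in S_i$, let $Z_i^p$ be $Z_i$ with coordinate $p$ reversed. It meets no $Z_l$. If it meets $Z_l^r$, where $(l,r)\ne(i,p)$, then $l\ne i$, $r\ne p$, and $Z_i,Z_l$ disagree exactly at $p$ and $r$. Define

$$w(z)=\sum_{(l,r):\,z\in Z_l^r}\frac1{\nu_l},\qquad \sigma_{ip}=\frac1{\nu_i}\int_{Z_i^p}\frac{d\nu}{w},\qquad\sigma_i=\sum_{p\in S_i}\sigma_{ip}.$$

The union of all the $Z_i$ and $Z_i^p$ has measure $\sum_i(\nu_i+\sigma_i)$, and each of its points satisfies some $H_i$. So it is enough to prove

$$\nu_i+\sigma_i\ge\tfrac{48}{47}(e_i+\lambda_i).\tag{7}$$

The sets $Z_l^r$ through a point of $Z_i^p$ have distinct superscripts, all in $S_i$. Hence $w\le|S_i|$ there, and $\sigma_i\ge1$ if $S_i\ne\varnothing$.

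By convexity, $\sigma_{ip}$ is at least the reciprocal of the mean of $w$ on $Z_i^p$. This mean is $1/\nu_i$ plus at most $d(p)-1$ summands

$$\nu(Z_i^p\cap Z_l^r)/(\nu_i\nu_l),$$

at most one for each $l\ne i$ with $p\in S_l$. Call $l\ne i$ a *mate* of $i$ if $\nu_i=\nu_l=1$ and $Z_i,Z_l$ fix the same coordinates. Each summand is at most 1, and is at most $1/2$ unless $l$ is a mate. Thus always $\sigma_{ip}\ge1/d(p)$, and $\sigma_i\ge2\lambda_i$ if $\nu_i\ge2$.

This proves (7) when $\nu_i\ge4e_i/3$. Otherwise $\nu_i=e_i\in\{1,2\}$. Then $S_i\ne\varnothing$, since $i$ is not a single block. If $\nu_i=e_i=2$, we have

$$\nu_i+\sigma_i\ge2+\max(1,2\lambda_i)\ge\tfrac65(2+\lambda_i).$$

It remains to treat $\nu_i=e_i=1$. Let $t$ be the number of mates. Let $t_p$ count those that disagree with $Z_i$ exactly at $p$ and one other light coordinate. Then $\sum_pt_p\le2t$, $d(p)\ge\max(2,t+1)$, and

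$$\sigma_{ip}\ge\frac{2}{d(p)+1-t+2t_p}.$$

Call $p$ *crowded* if $t_p>t/2$. For every other $p$ we get $\sigma_{ip}\ge4/(3d(p))$. There are no crowded coordinates if $t=0$, at most two if $t\le2$, and at most three in any case. Their contribution to $\lambda_i$ is therefore at most $5/6$, unless $t=1$ and there are two crowded coordinates, both of degree 2. Outside this case,

$$1+\sigma_i\ge1+\max\left(1,\tfrac43\lambda_i-\tfrac5{18}\right)\ge\tfrac{48}{47}(1+\lambda_i).$$

In the remaining case let $p,r$ be the crowded coordinates. They occur only in $i$ and its mate. If $S_i=\{p,r\}$, these two pairs form a double block, which is excluded. So $S_i$ has further coordinates $p'$. No set with superscript $p$ or $r$ meets $Z_i^{p'}$, whence $w\le|S_i|-2$ there. The further coordinates thus contribute at least 1 to $\sigma_i$, and so do $p,r$ together. Consequently

$$1+\sigma_i\ge1+\max\left(2,\tfrac43\lambda_i-\tfrac13\right)\ge\tfrac{12}{11}(1+\lambda_i).$$

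This proves (7). Q.E.D.

**Lemma 9.** *The sum of $\omega_i$ over all ordinary pairs is at most $49\beta/50$. In particular there are at most $\beta$ ordinary pairs.*

*Proof.* All indices in this proof are ordinary. Their events $E_i$ avoid those of the blocks, and at most $L^4$ of them occur together. So $\sum_i\Pr E_i\le L^4\delta$.

Order the indices. Let $W_i$ be the part of $[H_i]$ not covered by earlier cylinders $[H_l]$ of the same type. Let $x^i(y)$ be the point that satisfies $H_i$ and, on every other variable, satisfies the literal of positive score. It is uniform on $[H_i]$ and independent of $E_i$. For $F_i=E_i\cap\{x^i(y)\in W_i\}$, Lemma 6(iii) gives

$$\Pr F_i\ge(1-o(1))\sqrt{\pi k}\,\mu(W_i).$$

We claim that neighbors $i,l$ satisfy

$$\Pr(F_i\cap F_l)=O(Lk^{-1/2})(\Pr E_i+\Pr E_l).\tag{8}$$

If $H_i,H_l$ clash, one of two fixed opposite literals has negative score, and Lemma 6(iii) applies. So assume that they are compatible.

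Suppose that $H_l\setminus H_i$ has at least $L$ literals, and fix $L$ of them. The probability that $E_i$ holds and all their scores are positive is $2^{-L}\Pr E_i$. The probability that $E_l$ holds and one is negative is $O(Lk^{-1/2})\Pr E_l$. This proves (8), and the same argument works with $i,l$ exchanged.

Finally suppose that both differences have fewer than $L$ literals. Then $i,l$ have the same type. Otherwise three of their terms have distinct colors. Since $i\notin I_1$, the heavy parts of these terms have pairwise unions larger than $2k-L$. Their total union is then larger than $3k-4L$, a contradiction. Hence $W_i\cap W_l=\varnothing$, and $x^i(y)\ne x^l(y)$ on $F_i\cap F_l$. This requires a negative score in the symmetric difference of $H_i,H_l$, so (8) follows again.

Inclusion and exclusion now gives $\sum_i\Pr F_i\le\delta+O(L^9k^{-1/2})\delta$. Apply Lemma 8 to each type and use $M\sim4^{k-1}/\sqrt{\pi k}$. We obtain $\sum_i\omega_i\le(47/48+o(1))\beta$. Q.E.D.

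We next examine the blocks. Fix a color $c$. For each $i\in T$ whose couple $A_i^\circ,B_i^\circ$ has a term of color $c$, write that term as $A$ and the other as $\bar B$. By separation, the resulting pairs $(A,B)$ form a set-pair system $\mathbf S_c$ whose points are literals. Each block appears in two such systems.

A *slot* is a member $(A,B)$ of some $\mathbf S_c$ together with points $p\in A$ and $r\in B$. It is *vacant* if exchanging $p$ and $r$ does not give a member of $\mathbf S_c$.

**Lemma 10.** *There are $O(k^2\beta)$ vacant slots altogether.*

*Proof.* Give all literals, opposite ones included, independent uniform labels $z_p\in[0,1]$. Maxima and minima below refer to these labels. Let $\Omega_c$ be the event that $\max A<1/2$ for some $(A,B)\in\mathbf S_c$. The events

$$G(A,B)=\{\max A<\min(1/2,\min B)\},\qquad(A,B)\in\mathbf S_c,$$

are disjoint subsets of $\Omega_c$. Let $\delta_c$ be the probability of the part of $\Omega_c$ that they leave uncovered. We first prove

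$$\sum_c\delta_c\le\delta.\tag{9}$$

Let $X_c$ be the union of the cylinders $[A]$ for $(A,B)\in\mathbf S_c$. Then $\Pr\Omega_c\le\mu(X_c)$. To see this, replace the independent events $z_p<1/2$ and $z_{\bar p}<1/2$ by complementary ones, one variable at a time. No $A$ contains both $p$ and $\bar p$. So, with everything else fixed, $\Omega_c$ is impossible, certain, one of these two events, or their union. Its probability does not decrease.

By separation, a point in two sets $X_c$ satisfies both terms of one representative's couple, and no point lies in three. Hence

$$\sum_c\Pr\Omega_c\le1+\sum_{i\in T}2^{-|H_i|}.$$

On the other hand, the two events $G$ arising from $i$ have probabilities adding to $\Pr E_i+2^{-|H_i|}$. Indeed, by symmetry the second has the probability of $\{\min B>\max(1/2,\max A)\}$. The union of this event with $G(A,B)$ is $\{\max A<\min B\}$, and their intersection has probability $2^{-|H_i|}$. Subtraction gives (9).

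Now fix $c$. A member $(A',B')$ is *attached* to the slot $(A,B,p,r)$ if $A\cap B'=\{p\}$ and $B\cap A'=\{r\}$. Its *remainder* is obtained by deleting the points of $A\cup B$. Inside $A\cup B$, all attached sets $A'$ lie in $(A\setminus\{p\})\cup\{r\}$, and all attached sets $B'$ lie in the complementary set. So the remainders form a set-pair system. Call the slot *open* if no remainder is $(\varnothing,\varnothing)$.

A vacant slot that is not open has an attached member with $A'\cup B'\subsetneq A\cup B$. Then $(A,B)$ is attached to $(A',B',r,p)$, with a remainder of one or two points. That slot is open, since an empty pair cannot share a set-pair system with another pair. By (3), it has at most two remainders with one or two points. Thus the number of vacant slots is at most three times the number of open slots.

Put $\eta=1/(200k)$ and $G^*(A,B)=\{\max A<\min B+\eta\}$. For an open slot, let $R$ be the event that

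* $t=z_r$ lies in $[0.4,\,0.5-\eta]$, and $t<z_p<t+\eta$;
* the other labels in $A$ are below $t-\eta$, and the other labels in $B$ are above $t+2\eta$.

Then $R\subseteq\Omega_c\cap G^*(A,B)$, and $R$ avoids $G(A,B)$. Different slots of one member have disjoint events $R$. Integration over $t\ge1/2-k^{-1/2}$ shows that $\Pr R$ is at least a positive constant times $\eta k^{-1/2}4^{-k}\asymp1/(k^2M)$.

Fix labels on $A\cup B$ for which $R$ holds, and suppose that $G^*(A',B')$ holds for another member. Any $p'\in A\cap B'$ and $r'\in B\cap A'$ satisfy $z_{r'}<z_{p'}+\eta$, which forces $p'=p$ and $r'=r$. So the member is attached. Moreover all labels of $A'$ are below $t+2\eta$, and all labels of $B'$ are above $t-\eta$. If its remainder has sizes $a,b$, the conditional probability of this is at most

$$(1+5\eta)^{2k}t^a(1-t)^b\le0.6\,e^{0.05}\binom{a+b}a^{-1}.$$

Here we used that a binomial point probability with $a+b\ge1$ trials is at most $\max(t,1-t)$. By (3), these bounds add to less than $2/3$.

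Hence at least a third of $R$ avoids $G^*$ for every other member. These parts are disjoint for different open slots, and lie in the uncovered part of $\Omega_c$. There are therefore $O(k^2M\delta_c)$ open slots in $\mathbf S_c$. Now use (9). Q.E.D.

Divide each $\mathbf S_c$ into *classes* according to $S=A\cup B$ and $a=|A|$. A class is identified with a family of $a$-subsets of $S$. Its density among all such subsets is the sum of $\Pr E_i$ over its members. Call it *giant* if this density exceeds $1/2$. There is at most one giant class for each color, and there are at most three altogether.

**Corollary 11.** *The classes of size at most $3^k$ have $O(\beta)$ members altogether. The nongiant classes have $O(k\beta)$ members altogether. If $\beta\le Y$, a giant class omits only $O(\beta)$ of the $a$-subsets of its set $S$.*

*Proof.* The vacant slots of a class $\mathbf X$ correspond to the elements of $\partial\mathbf X$. By (4), $|\mathbf X|=O(|\partial\mathbf X|/k)$ for density at most $1/2$, and $|\mathbf X|=O(|\partial\mathbf X|/k^2)$ for size at most $3^k$. Lemma 10 gives the first two assertions. The complement of a giant class has a boundary of the same size as the class. The first estimate bounds this complement by $O(kY)\le3^k$, and then the second applies. Q.E.D.

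**Theorem 12.** *Let $f$ depend on $N$ variables. If $f$ takes two values, then $N\le M^*+2k-4$. If it takes at least three, then $N\le M^*-c_1Y$, where $c_1>0$ is absolute.*

*Proof.* Let $h_1,h_2$ be the numbers of medium and heavy variables. Since the roots are distinct, $|I_2|\le h_1$ and $|I_0|\le h_2$. Let $K$ be the set of variables occurring in giant classes, so $|K|\le6k$.

A variable of a class occurs in all its members. Thus a block containing a medium variable belongs to a class of size at most $k^4$. Counting occurrences, with Lemma 9 and Corollary 11, we get

$$L^3h_1\le2k(|I_0|+|I_1|)+L\big(|I_2|+O(\beta)\big),$$

$$k^4(h_2-|K|)\le2k\big(|I_0|+|I_1|+|I_2|+O(k\beta)\big).$$

By Lemma 7 these imply

$$Lh_1\le k|I_0|+o(1)\beta,\qquad h_2\le|K|+O\big((|I_0|+\beta)/k^2\big).\tag{10}$$

Let $\gamma$ be the sum of $\Pr E_i$ over the single blocks. By (6) and Lemma 9, the number of light variables is at most

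$$M^*(1-\delta)-(M^*-M)\gamma+\tfrac{49}{50}\beta+2k(|I_0|+|I_1|)+L|I_2|.$$

Add $h_1+h_2$ and use (10), Lemma 7 and $M^*\delta\ge\beta$. This yields

$$N\le M^*+|K|-(M^*-M)\gamma-\beta/100+O(k|I_0|).\tag{11}$$

Suppose that $f$ is two-valued. Then $I_0$ is empty. The two systems $\mathbf S_c$ come from the same blocks, so their giant classes, if any, have the same variables. Hence $|K|\le2k-2$. If $|K|\le2k-4$, then (11) is the required bound. Otherwise the giant class consists of single blocks. Then $\gamma>1/2$ and $(M^*-M)\gamma>2$, so the bound follows again.

Suppose that $f$ takes at least three values. By (10), $|I_0|=O(k+\beta/k^2)$. Thus (11) gives

$$N\le M^*-\beta/200+O(k^2).$$

It remains to show that $\beta$ is at least a positive constant times $Y$. We may assume $\beta\le Y$. Then $\delta=o(1)$ and $|T|\asymp M$, so Corollary 11 supplies a giant class. Let $c,S,a$ be its parameters.

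The terms $\bar B$ of its members are subsets of $\bar S$, and so are mutually compatible. By separation they all have one color $c'$. Take a $k$-literal term $C$ of a third color. For each representative $i$ in the class, $C$ clashes with $A_i$ and $B_i^+$. The root $u_i$ is light, and at most $k$ blocks have a light variable occurring in $C$. Therefore all but at most $k$ members satisfy

$$A\cap\bar C\ne\varnothing\qquad\text{and}\qquad B\cap C\ne\varnothing.$$

One of $S\cap\bar C$ and $S\cap C$ has at most $\lfloor k/2\rfloor$ elements. So the number of $a$-subsets $A$ of $S$ violating these conditions, with $B=S\setminus A$, is at least

$$\min\left\{\binom{|S|-\lfloor k/2\rfloor}{a},\ \binom{|S|-\lfloor k/2\rfloor}{|S|-a}\right\}\asymp Y.$$

The class omits all but $k$ of them. By Corollary 11, $Y=O(\beta)$. Q.E.D.

*Remark 1.* Lemma 6(i) is a colored version of Katona's random ordering argument, presented in [2, Note 6]. The division of points by degree, the weights $\omega_i$, the removal of pairs with many light points, and the use of nearly disjoint ordering events all appear in [4]. Lemma 8 is a strict form, for ordinary pairs, of the case $p=1/2$ of [4, Lemma 8]. The strict gain and Lemma 10 are what remove the error term.

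*Remark 2.* Let $\kappa(k)$ be the least number such that any two cross-intersecting families of $k$-sets remain cross-intersecting on some set of at most that many points. By [2, Theorem 23], $\kappa(k)=\varphi(k)$, so Theorem 1 determines $\kappa(k)$ for large $k$. It also shows that the strict inequality $\varphi_0(k)<\varphi(k)$, asked about in [2], holds for at most finitely many $k$.

*Problem.* Does Theorem 1 hold for every $k\ge2$?

## 4. Functions over Larger Alphabets

Now $k,q\ge2$ are arbitrary and $\rho=1+\sqrt{q-1}$. Thus $q-2=\rho(\rho-2)$. Theorem 3 follows from (2), Proposition 13 and Theorem 15.

**Proposition 13.** *There is an absolute $c_2>0$ such that $\varphi_0(k,q)\ge c_2\rho^{2k-2}/\sqrt{1+k/\rho}$.*

*Proof.* For $q=2$ use (1). Let $q\ge3$. As in [2, Proposition 17], ties will be decided by new variables.

For $x\in\Sigma^{2k-3}$, let $T_1$ be the position of the $(k-1)$st letter different from 0, and $T_0$ that of the $(k-1)$st letter different from 1. A nonexistent position is taken to be infinite. At least one of $T_0,T_1$ is finite. Put $f=1$ if $T_1<T_0$, and $f=0$ if $T_0<T_1$. If $T_0=T_1$, the initial word $\xi$ ending at that position has its own variable $z_\xi$. Put $f=1$ if $z_\xi=1$, and $f=0$ otherwise.

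Suppose that $f=1$ at a point. Fix the first $k-1$ nonzero letters, and also $z_\xi$ in case of a tie. Consider any point agreeing with these at most $k$ conditions. If its first $T_1$ letters are unchanged, its value is 1. Otherwise some zeros among them have been replaced. Its first $T_1-1$ letters then include at least $k-1$ letters different from 0, and still fewer than $k-1$ different from 1. So its value is again 1. The case $f=0$ is symmetric. Thus $f$ is regular $k$-continuous, and it depends on every $z_\xi$.

Put $n=k-2$. A word $\xi$ ends in one of the $q-2$ letters other than 0 and 1. Before that letter it has exactly $n$ letters different from 0 and $n$ different from 1. The number of choices for this earlier part is the coefficient of $s^nt^n$ in

$$\frac1{1-s-t-(q-2)st}=\frac1{(1-s)(1-t)-(q-1)st}.$$

This coefficient is the weighted Delannoy number

$$\sum_j\binom nj^2(q-1)^j=\rho^{2n}\sum_j\Pr(Z=j)^2,$$

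where $Z$ is binomial with parameters $n$ and $1-1/\rho$. The variance of $Z$ is at most $k/\rho$. By Chebyshev's inequality, half its mass lies on $O(\sqrt{1+k/\rho})$ integers. By the Cauchy–Schwarz inequality, the last sum is therefore at least a constant times $(1+k/\rho)^{-1/2}$. Finally, $q-2\ge\rho^2/6$. Q.E.D.

For the upper bound we need an analogue of (3) over $\Sigma$. An *$s$-system* is a family of pairs of terms $(A_i,B_i)$ such that $|A_i|+|B_i|\le s$, and $A_i$ is compatible with $B_l$ iff $i=l$.

**Lemma 14.** *An $s$-system has at most $16\rho^s/\max(1,\sqrt{s/\rho})$ pairs.*

*Proof.* By adding literals on new variables we may assume $|A_i|+|B_i|=s$. For $t\in[0,1]$ put

$$t^*=\frac{1-t}{1+(q-2)t}.$$

This is a decreasing involution with fixed point $\theta=1/\rho$.

For each variable $v$, choose independently a uniform letter $c_v\in\Sigma$ and a uniform number $y_v\in[0,1]$. At time $t$, call $v$ *high* if $y_v\le t(1-t^*)$, *low* if $y_v>1-t^*(1-t)$, and *middle* otherwise. The middle state has probability $qtt^*$. As time increases, a variable passes from low to middle to high.

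A literal $x_v=c$ of a term $A_i$ is *accepted* if $v$ is high, or if $v$ is middle and $c_v=c$. For a term $B_i$, replace high by low. The respective probabilities are $t$ and $t^*$. A literal common to both terms is accepted in both with probability $tt^*$. Hence a pair of sizes $a,b$ is wholly accepted at time $t$ with probability $t^a(t^*)^b$, however its terms overlap.

Let $E_i$ be the event that pair $i$ is wholly accepted at some time. These events are disjoint. Indeed, if $i$ is accepted at $t$ and $l\ne i$ at $t'\ge t$, then $A_i$ and $B_l$ are both accepted at $t$, although they clash. Taking $t=\theta$ gives $\Pr E_i\ge\theta^s$. This settles the case $s\le\rho$.

Let $s>\rho$. To estimate $\Pr E_i$ we may assume $a\ge b$, since the model is symmetric. Consider the time at which $A_i$ becomes accepted, and the literal accepted last. For a literal outside $B_i$, the acceptance time has density 1. A common literal becomes accepted in both terms when its variable leaves the low state with the correct letter. This has density

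$$-\frac1q\frac d{dt}\big(t^*(1-t)\big)=\frac{2t^*+(q-2)(t^*)^2}{q}\ge(t^*)^2.$$

Require the literals on all other variables to be accepted at that time, and sum over the $a$ choices of the last literal. We obtain

$$\Pr E_i\ge\int_0^1a\,t^{a-1}(t^*)^{b+1}\,dt.$$

Restrict the integral to $\theta\le t\le\theta(1+\frac12\sqrt{\rho/s})$. Since $1+(q-2)\theta=\rho-1\ge\rho/2$, on this interval

$$tt^*=\theta^2-\frac{(t-\theta)^2}{1+(q-2)t}\ge\theta^2\Big(1-\frac1{2s}\Big).$$

It follows that $1/3\le t^*/t\le1$ and $(tt^*)^{s/2}\ge\frac34\theta^s$. The integrand is thus at least $s\theta^s/8$. Hence $\Pr E_i\ge\theta^s\sqrt{s/\rho}/16$. Q.E.D.

**Theorem 15.** $\varphi(k,q)=O\big(\rho^{2k-2}/\sqrt{1+k/\rho}\big)$, *with an absolute constant.*

*Proof.* For a two-valued function, Lemma 4 gives a $(2k-1)$-system containing every variable on which the function depends. We apply Tuza's deletion procedure [7].

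In an $s$-system take a minimal subfamily containing all its variables. Each remaining pair has a variable occurring in no other. Delete one such variable from each pair. The result is an $(s-1)$-system, and the number of variables has fallen by the number of its pairs. Repeating this and using Lemma 14, we find

$$\varphi(k,q)\le16\sqrt2\sum_{s=0}^{2k-2}\frac{\rho^s}{\sqrt{1+s/\rho}}.$$

Each summand is at least $2/\sqrt{3/2}>1$ times the preceding one. So the sum is at most an absolute constant times its last term. Q.E.D.

*Remark 3.* Wellens [9] bounds the number of variables of a total Boolean function in terms of certificate complexity and other measures. Over larger alphabets, Krotov [5] treats the corresponding question for sensitivity, and Valyuzhenich [8] treats it for degree.

*Problem.* For fixed $q\ge3$, does $\psi(k,q)\sqrt k/\rho^{2k}$ converge as $k\to\infty$, and if so, to what limit?
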